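# Safe Learning for Remote Patient Monitoring without Priors: Optimal Regret up to an Additive log log(1/δ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Remote Patient Monitoring (RPM) service must decide which patients to monitor intensively, often before it knows the benefit or the burden of doing so. A recent algorithm of Tamizholi et al. learns the optimal monitoring threshold and, with probability $1-\delta$, never deploys a lower one. That guarantee needs a correctly biased prior, a known stability margin, and a monotonicity property that we show can fail. We give an algorithm that is safe and converges almost surely without these conditions. For Gaussian cost noise, we determine the exact constant $\kappa$ in the least regret $(\kappa+o(1))\log(1/\delta)$ compatible with safety. On every instance, the expected regret of our algorithm is within an additive $O(\log\log(1/\delta))$ of that of any safe algorithm, even one designed for that instance. This order cannot be improved in general. We also prove that threshold policies are optimal for every discount factor and every number of health states.

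## I. Introduction

Remote Patient Monitoring (RPM) uses wearable devices to follow patients outside the clinic. Closer monitoring helps a deteriorating patient recover, but it burdens both the patient and the care team. A service must therefore choose the health level at which to escalate.

Chandak et al. [2], [3] cast this choice as a Markov Decision Process (MDP). They proved that *threshold policies* are optimal in the limit of many health states, under a restriction on the discount factor that they conjectured to be unnecessary. Tamizholi et al. [1] then considered unknown parameters. Their algorithm converges almost surely to the optimal threshold and, with probability $1-\delta$, never goes below it.

The safety theorem of [1] has three demanding hypotheses. The prior must lie on a prescribed side of each unknown parameter. Its weight must be chosen using a radius within which the optimal threshold stays constant. Finally, the optimal threshold must be monotone in each parameter, which fails for the model simulated in [1] (Proposition 1). The analysis also gives no convergence rate and no bound on the cost of learning.

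We remove these three hypotheses and determine the cost of safety. Our algorithm keeps its threshold until a confidence set forces a change, and it has no exploration step. It is safe, and it settles on an optimal threshold after $O(\log(1/\delta))$ steps in expectation. Our main result, Theorem 5, compares it with *all* safe algorithms, including history-dependent ones that do not use thresholds. Under Gaussian cost noise, none of them improves on its regret by more than $O(\log\log(1/\delta))$. The reason is that the lowest threshold known to be safe yields the most samples of *both* monitoring levels per unit of regret.

Monotone control of random walks is classical [4], [5], and learning in birth-death systems without a safety requirement is studied in [6], [7]. Playing the most permissive certified action appears in [8], [9], and our notion of $\delta$-safety follows [8]. The closest precedents for our leading constant are the nested information constraints for irreversible allocation in [10], [11]; see also [12]. Those works give first-order optimality as the horizon grows, and the strategy of [11] estimates and solves an allocation program. We also use mixture martingales [13], [14], a coupling by stacks in the style of [15], and Pollak's observation [16] that an unknown alternative costs an iterated logarithm in sequential testing. The new ingredients are the ordering of thresholds in Lemmas 4 and 5 and the pathwise comparison built on it.

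## II. The Remote Patient Monitoring Model

We use the model of [1]. A patient has a **health state** $h\in\{0,\dots,H\}$ and receives ordinary ($o$) or intensive ($i$) monitoring in each period. Switching is free, so we omit the previous monitoring level from the state.

### A. Markov Decision Process

State $0$ is **critical**: the patient leaves the service at a known cost $C_c$. At $h\ge1$, action $a\in\{i,o\}$ has mean cost $C_a$. The patient then moves up to $h^+=\min\{h+1,H\}$ with probability $\lambda_a$, and down to $h-1$ with probability $\mu_a=1-\lambda_a$. Write $\theta=(\lambda_i,\lambda_o,C_i,C_o)$ and
$$P_a\phi(h)=\lambda_a\phi(h^+)+\mu_a\phi(h-1).$$

**Assumption 1.** $\lambda_o\le\lambda_i$ and $0\le C_o\le C_i\le C_c$.

### B. Optimal Monitoring Control

For a discount factor $\gamma\in(0,1)$, the optimal cost satisfies $V^*(0)=C_c$ and
$$V^*(h)=\min_a Q^*(h,a),\qquad Q^*(h,a)=C_a+\gamma P_aV^*(h).$$
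Let $A(h)=Q^*(h,o)-Q^*(h,i)$ and $c=C_i-C_o$. The **threshold policy** $\pi_m$ uses $i$ exactly at the states $h\le m$.

**Theorem 1.** *Let $H\ge1$ and $\gamma\in(0,1)$ be arbitrary. If $C_c\le C_o/(1-\gamma)$, then $A\le0$. Otherwise,*
$$0\le A(h+1)+c\le\gamma\,(A(h)+c),\qquad 1\le h<H. \tag{1}$$
*In both cases, $\pi_{h^\star}$ is optimal for $h^\star=h^\star(\theta):=\#\{h:A(h)>0\}$.*

The proof, in Appendix I, also covers $H=\infty$. The theorem removes both hypotheses of [1, Theorem 1] and confirms the conjecture following [2, Theorem 2].

We allow ties between the actions. Put $h^\dagger=\#\{h:A(h)\ge0\}$. When $h^\star\ge1$, the optimal thresholds are exactly those in $[h^\star,h^\dagger]$.

## III. Learning the Unknown RPM Model

Time is now counted in *steps*. At step $t$, one patient with health $h_t$ receives action $a_t$, and the service observes the move and a cost sample $c_t$. An *epoch* consists of $L\ge1$ steps.

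**Assumption 2.**

a) At most $M$ patients are present at any time. They enroll one at a time, with initial health drawn independently from a distribution $\nu$ on $\{1,\dots,H\}$. Enrollment times and the choice of the next patient follow any, possibly randomized, rule based on the observed history.

b) Given the history and the move, $c_t-C_{a_t}$ is centered and sub-Gaussian with known variance proxy $\sigma^2>0$.

We call the noise *Gaussian* if this conditional law is $\mathcal N(0,\sigma^2)$.

**Assumption 3.** The true $\theta$ belongs to a known set $\Theta$. Every element of $\Theta$ satisfies Assumption 1, has $\lambda_i,\lambda_o\in(0,1)$, and has $1\le h^\star\le H-1$.

Put $h_{\rm high}=\max_\Theta h^\star$. The set $\Theta$ may consist of all such parameters. It may also encode a known range for $h^\star$, which [1] assumes as well. Enrollment is left unspecified in [1], and Remark 1 in Appendix II relates Assumption 2 to the setting used there.

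Throughout, $\ell=\log(1/\delta)$ and $r=2+\ell$. The letter $b$ denotes a positive finite constant that may change between occurrences. It may depend on the instance, including $\theta,\Theta,H,\nu,M,L$ and the loss in Section IV. It never depends on $\delta$, on time, or on a competing algorithm.

After $t$ steps, let $N_a$ be the number of uses of action $a$, let $N_a^+$ be the number of upward moves under it, and let $S_a$ be its total observed cost. With $\mathrm{kl}$ the Bernoulli relative entropy, define
$$\Lambda_t(\theta')=\sum_{a:N_a>0}N_a\left[\mathrm{kl}\Big(\frac{N_a^+}{N_a},\lambda'_a\Big)+\frac{(S_a/N_a-C'_a)^2}{2\sigma^2}\right],$$
$$\beta_t=\Big(1+\frac1r\Big)\log\frac{r(t+1)^5}{\delta},\qquad \mathcal C_t=\{\theta'\in\Theta:\Lambda_t(\theta')<\beta_t\}.$$

> **Algorithm 1: Confidence-Set Learning for RPM**
>
> **Initialization:** $\tilde h_0=h_{\rm high}$.
>
> **For** epoch $k=1,2,\dots$, with $t=(k-1)L$:
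>
> 1. **Estimation.** Compute the minimum $\underline h_k$ and the maximum $\overline h_k$ of $h^\star(\theta')$ over $\theta'\in\mathcal C_t$.
> 2. **Control.** Let $\tilde h_k$ be the point of $[\underline h_k,\overline h_k]$ nearest to $\tilde h_{k-1}$. If $\mathcal C_t$ is empty, let $\tilde h_k=\tilde h_{k-1}$.
> 3. **Service.** Apply $\pi_{\tilde h_k}$ for $L$ steps and update $N_a,N_a^+,S_a$.

The algorithm uses neither $\nu$ nor $M$. Its first step is an optimization in four variables, which we assume is solved exactly.

Let $T_G$ be the last step at which a non-optimal threshold is deployed, with $T_G=0$ if there is none. Appendix II proves the following.

**Theorem 2.** *For every $\theta\in\Theta$, the deployed threshold is almost surely eventually constant and optimal. Moreover, $\mathbb E\,T_G\le br$.*

### A. Safety Considerations

An algorithm is any possibly randomized rule that chooses $a_t$ from the history. We call it **$\delta$-safe** if
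$$\mathbb P_\theta\big(\exists t:\ a_t=o\text{ and }h_t\le h^\star(\theta)\big)\le\delta\qquad\text{for every }\theta\in\Theta.$$

**Theorem 3.** *For every $\theta\in\Theta$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies $\tilde h_1\ge\tilde h_2\ge\dots\ge h^\star$. In particular, it is $\delta$-safe.*

The corresponding theorem of [1] assumes that $h^\star$ is nondecreasing in $\lambda_i$. However, a very effective intervention can be postponed until the patient is close to the critical state.

**Proposition 1.** *Take the values simulated in [1]: $H=20$, $\gamma=0.9$, $\lambda_o=0.2$, $C_o=0$, $C_i=25$ and $C_c=50000$. Then $h^\star\ge5$ at the simulated value $\lambda_i=0.55$, whereas $h^\star\le4$ for all admissible parameters near $(1,0.2,25,0)$.*

For small $\Delta>0$, the prior $(1-\Delta,\,0.2-\Delta,\,25-\Delta,\,\Delta)$ is biased in all four directions required by [1]. With this prior and the value $h_{\rm low}=4$ used there, the algorithm of [1] deploys an unsafe threshold in its first epoch, whatever the prior strength. Monotonicity therefore cannot be dropped from its guarantee. Theorem 3 and Proposition 1 are proved in Appendix III.

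The condition $h_{\rm high}<H$ is needed in general. Suppose $\Theta$ contained $\theta$ and $\theta'$ with the same $(\lambda_i,C_i)$ and with $h^\star(\theta')=H$. The two histories have the same law until $o$ is first used. Under $\theta$, a $\delta$-safe algorithm would then never use $o$, with probability at least $1-\delta$.

## IV. Performance

Fix the true $\theta$. Let $g(h,a)\ge0$ be a loss that vanishes when $a$ is optimal at $h$. We require $g(h):=g(h,i)$ to be positive and nondecreasing for $h>h^\dagger$. By Theorem 1, the optimality gap $Q^*(h,a)-V^*(h)$ qualifies, as does the indicator of a suboptimal decision. The **regret** is
$$\mathrm{Reg}(T)=\sum_{t\le T}g(h_t,a_t),\qquad \mathrm{Reg}=\mathrm{Reg}(\infty).$$
Algorithm 1 does not use $g$, so the same algorithm satisfies the results below for every such loss.

Our benchmark is
$$\mathrm{Reg}^\star(\theta,\delta)=\inf\{\mathbb E_\theta\,\mathrm{Reg}:\ \text{the algorithm is }\delta\text{-safe}\}.$$
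Algorithms in this infimum may be tailored to $\theta$, $\nu$ and $g$, and need not respect epochs.

Call $m$ a *stage* if $h^\dagger<m\le h_{\rm high}$. Follow one patient from initial distribution $\nu$ to the critical state under $\pi_m$. Let $I_m$ and $O_m$ be the expected numbers of intensive and ordinary periods, and let $R_m$ be the expected total loss. Explicit formulas are given in (8) and (9). For $h^\dagger<m\le H$, the vector of samples per unit of regret is
$$v_m=(v_{m,i},v_{m,o})=(I_m,O_m)/R_m.$$
Define $J=(J_i,J_o)$ by
$$J_a(\theta')=\mathrm{kl}(\lambda_a,\lambda_a')+\frac{(C_a-C_a')^2}{2\sigma^2}.$$
For each stage $m$ and $y\in[0,\infty)^2$, put
$$B_m=\{\theta'\in\Theta:h^\star(\theta')\ge m\},\qquad \Gamma_m(y)=\inf_{\theta'\in B_m}y\cdot J(\theta').$$
Working downward from $m=h_{\rm high}$, set
$$u_m=\min\Big\{u\ge0:\ \Gamma_m\Big(uv_m+\sum_{j>m}u_jv_j\Big)\ge1\Big\},\qquad \kappa=\sum_mu_m, \tag{2}$$
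where the sums range over stages.

**Theorem 4.** *For every $\theta\in\Theta$ and $\delta\in(0,1)$:*

*a) Algorithm 1 satisfies $\mathbb E\,\mathrm{Reg}\le\kappa\ell+b\sqrt r$.*

*b) For Gaussian noise, $\mathrm{Reg}^\star(\theta,\delta)\ge\kappa\ell-b$.*

These bounds identify the leading constant but leave a gap of order $\sqrt{\log(1/\delta)}$. Our main result compares the algorithms directly and is much sharper.

**Theorem 5.** *For Gaussian noise, every $\theta\in\Theta$ and every $\delta\in(0,1)$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}\le\mathrm{Reg}^\star(\theta,\delta)+b\log\big(2+\log(1/\delta)\big).$$
*Moreover, any $\delta$-safe algorithm, with regret $\mathrm{Reg}'$, can be coupled with Algorithm 1 so that $\mathrm{Reg}\le\mathrm{Reg}'+b\log r$ with probability at least $1-b/r^2$.*

No algorithm achieves a smaller order uniformly over instances.

**Theorem 6.** *Let $H\ge3$ and $C_c>0$, let the noise be Gaussian, and let $g$ be either loss named above. There is a compact class $\Theta$ satisfying Assumption 3 and a constant $b$ with the following property. For all small $\delta$, every $\delta$-safe algorithm has*
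$$\mathbb E_\theta\,\mathrm{Reg}\ge\mathrm{Reg}^\star(\theta,\delta)+b^{-1}\log\log(1/\delta)\qquad\text{for some }\theta\in\Theta.$$

Appendix IV contains the three proofs.

## V. Conclusions and Extensions

Safe learning in the RPM model needs neither a conservative prior nor forced exploration. Lowering the threshold as soon as the data allow is safe and convergent. For Gaussian cost noise, it is also optimal on every instance up to an additive term of order $\log\log(1/\delta)$.

The constants $b$ have not been optimized and may be exponential in $H$. We have not studied the complexity of optimizing over $\mathcal C_t$, or tested the method on data. Health-dependent parameters would need a different argument, since samples from different states could no longer be pooled.

## References

[1] R. Tamizholi, S. Chandak, I. Thapa, N. Bambos, and D. Scheinker, "Safe learning of adaptive control policies for remote patient monitoring," arXiv:2610.10720, 2026.

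[2] S. Chandak, I. Thapa, N. Bambos, and D. Scheinker, "Tiered service architecture for remote patient monitoring," *IEEE HealthCom*, 2024. arXiv:2406.18000.

[3] S. Chandak, I. Thapa, N. Bambos, and D. Scheinker, "Optimal control for remote patient monitoring with multidimensional health states," *IEEE ICC*, 2025. arXiv:2503.02292.

[4] R. Serfozo, "Optimal control of random walks, birth and death processes, and queues," *Adv. Appl. Probab.*, vol. 13, 1981.

[5] S. Stidham and R. Weber, "Monotonic and insensitive optimal policies for control of queues with undiscounted costs," *Oper. Res.*, vol. 37, 1989.

[6] J. Anselmi, B. Gaujal, and L.-S. Rebuffi, "Reinforcement learning in a birth and death process: Breaking the dependence on the state space," arXiv:2302.10667.

[7] A. Cohen, V. Subramanian, and Y. Zhang, "Learning-based optimal admission control in a single server queuing system," arXiv:2212.11316.

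[8] Z. Wang, A. Wagenmaker, and K. Jamieson, "Best arm identification with safety constraints," *AISTATS*, 2022.

[9] H. Khosravi and X. Huo, "Conformal selective acting: Anytime-valid risk control for RLVR-trained LLMs," arXiv:2605.20270, 2026.

[10] I. Hu and C. Z. Wei, "Irreversible adaptive allocation rules," *Ann. Statist.*, vol. 17, 1989.

[11] H. P. Chan, C.-D. Fuh, and I. Hu, "Optimal strategies for a class of sequential control problems with precedence relations," *Ann. Statist.*, vol. 35, 2007.

[12] T. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, vol. 35, 1997.

[13] E. Kaufmann and W. Koolen, "Mixture martingales revisited with applications to sequential tests and confidence intervals," *J. Mach. Learn. Res.*, vol. 22, 2021.

[14] S. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probab. Surv.*, vol. 17, 2020.

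[15] P. Diaconis and W. Fulton, "A growth model, a game, an algebra, Lagrange inversion, and characteristic classes," *Rend. Sem. Mat. Univ. Politec. Torino*, vol. 49, 1991.

[16] M. Pollak, "Optimality and almost optimality of mixture stopping rules," *Ann. Statist.*, vol. 6, 1978.

[17] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.

## Appendix I: Proof for Theorem 1

Put $U=V^*-C_o/(1-\gamma)$, $K=U(0)$ and $D(h)=U(h-1)-U(h^+)$. Then
$$A(h)+c=\gamma(\lambda_i-\lambda_o)D(h).$$
Define
$$f_+(x)=\max\{\gamma\lambda_ox,\ \gamma\lambda_ix-c\},\qquad f_-(x)=\min\{\gamma\mu_ox,\ \gamma\mu_ix+c\}.$$
Both functions are nondecreasing and vanish at $0$, and $f_+(x)+f_-(x)=\gamma x$. The dynamic programming equation becomes
$$U(h)=\gamma U(h-1)-f_+(D(h))=\gamma U(h^+)+f_-(D(h)). \tag{3}$$

Suppose $K\le0$. The shifted value of $\pi_0$ is $K\,\mathbb E_h\gamma^{T}$, where $T$ is the hitting time of $0$. This is nondecreasing in $h$. Since $f_+(x)=\gamma\lambda_ox$ for $x\le0$, it solves (3) and so equals $U$. Hence $D\le0$ and $A\le0$.

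Suppose $K>0$. Value iteration preserves the class of nonincreasing functions with values in $[0,K]$ and value $K$ at $0$. Therefore $D\ge0$. We prove $D(h)\le\gamma D(h-1)$ for $2\le h\le H$ by downward induction.

The second form of (3), at $H-1$ and $H$, gives
$$D(H)=f_-(D(H-1))-f_-(D(H))\le\gamma D(H-1).$$
For $2\le h<H$, the first form at $h-1$ and $h+1$ gives
$$D(h)=f_-(D(h-1))+f_+(D(h+1))\le\gamma\max\{D(h-1),D(h+1)\}.$$
By the induction hypothesis, $D(h)\le\max\{\gamma D(h-1),\gamma^2D(h)\}$. As $\gamma<1$, this implies $D(h)\le\gamma D(h-1)$. This proves (1), so $A$ is nonincreasing and $\pi_{h^\star}$ is optimal.

Finally, a patient starting at $h$ cannot reach $H$ in fewer than $H-h$ periods. The optimal costs therefore converge pointwise to those of the model with $H=\infty$, and the conclusions pass to the limit. ∎

## Appendix II: Convergence Guarantees

The history at time $t$ includes everything before the outcome of step $t+1$. Let $n_t$ be the vector listing the number of uses $n_t(s,a)$ of each state-action pair and the number of enrollments $n_t(\mathrm{enr})$. Write $N(t)=(N_i,N_o)$ and $\mathbf 1=(1,1)$. All norms are $\ell_1$ norms.

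Let $X_t$ be the vector with the following coordinates:

- for each $(s,a)$, the number of upward moves from that pair minus $\lambda_an_t(s,a)$;
- for each $(s,a)$, the total cost observed at that pair minus $C_an_t(s,a)$;
- for each $s$, the number of enrollments at health $s$ minus $\nu(s)n_t(\mathrm{enr})$.

This is a martingale with conditionally sub-Gaussian increments, and $\|X_0\|\le b$.

For a function $\phi$ with $\phi(0)=0$, let $\Phi_t$ be the sum of $\phi$ over the patients present, and let $\nu\phi=\sum_s\nu(s)\phi(s)$. Adding up all changes in $\Phi$ gives
$$\Phi_t=\sum_{s,a}n_t(s,a)(P_a\phi-\phi)(s)+n_t(\mathrm{enr})\,\nu\phi+\alpha_\phi\cdot X_t. \tag{4}$$
Here $\alpha_\phi$ has entries $\phi(s^+)-\phi(s-1)$, $0$ and $\phi(s)$ on the three types of coordinates. Note that $|\Phi_t|\le M\max|\phi|$.

We first show that the confidence sets are valid, then that both actions are sampled at a linear rate, and then that wrong parameters are excluded.

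**Lemma 1.** *For every $t\ge0$, $\mathbb P(\exists t'\ge t:\theta\notin\mathcal C_{t'})\le\delta/(t+1)^2$.*

*Proof.* For fixed $p_a\in(0,1)$ and $z_a\in\mathbb R$, the process
$$\prod_a\Big(\frac{p_a}{\lambda_a}\Big)^{N_a^+}\Big(\frac{1-p_a}{\mu_a}\Big)^{N_a-N_a^+}e^{z_a(S_a-C_aN_a)-z_a^2\sigma^2N_a/2}$$
is a nonnegative supermartingale starting at $1$. So is its average $\mathcal M_t$ over independent uniform $p_a$ and $z_a\sim\mathcal N(0,r/\sigma^2)$.

An action with $N_a=0$ contributes the factor $1$. Otherwise, the beta integral and the bound $\binom nk(k/n)^k(1-k/n)^{n-k}\le1$ show that the average over $p_a$ is at least
$$(N_a+1)^{-1}\exp\big(N_a\,\mathrm{kl}(N_a^+/N_a,\lambda_a)\big).$$
The average over $z_a$ equals
$$(1+rN_a)^{-1/2}\exp\frac{(S_a-C_aN_a)^2}{2\sigma^2(N_a+1/r)}.$$
Since $N_a+1/r\le(1+1/r)N_a$, we obtain
$$\mathcal M_t\ge r^{-1}(t+1)^{-3}\exp\frac{\Lambda_t(\theta)}{1+1/r}.$$
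Thus $\theta\notin\mathcal C_{t'}$ implies $\mathcal M_{t'}\ge(t'+1)^2/\delta$. Ville's inequality [14], $\mathbb P(\sup_t\mathcal M_t\ge x)\le1/x$, completes the proof. ∎

**Lemma 2.** *Under Algorithm 1, $N_a(t)\ge t/b-b(1+\|X_t\|)$ for both actions.*

*Proof.* All deployed thresholds lie in $[1,H-1]$. Hence $i$ is always used at state $1$ and $o$ at state $H$.

Fix $s\in\{1,H\}$. For $z\in[0,1]$, let $\phi_z(h)$ be the minimum over policies of the expected undiscounted total of $\mathbb 1\{\text{health}=s\}-z$ until absorption, starting from $h$. Expected lifetimes are bounded uniformly over policies, and the probability of visiting $s$ is bounded below. So $\nu\phi_z$ is continuous in $z$, positive at $0$ and nonpositive at $1$.

Choose $z>0$ with $\nu\phi_z=0$. The Bellman equation gives $(P_a\phi_z-\phi_z)(h)\ge z-\mathbb 1\{h=s\}$ for both actions. By (4), the number of steps taken at $s$ is at least $zt-b(1+\|X_t\|)$. ∎

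Let $B=\{\theta'\in\Theta:h^\star(\theta')\notin[h^\star,h^\dagger]\}$, which contains every $B_m$. Define
$$\mathcal L_t(\theta')=\Lambda_t(\theta')-\Lambda_t(\theta)\le\Lambda_t(\theta').$$
Expanding gives
$$\mathcal L_t(\theta')=N(t)\cdot J(\theta')+\sum_a\Big[(N_a^+-\lambda_aN_a)\log\frac{\lambda_a\mu'_a}{\lambda'_a\mu_a}+(S_a-C_aN_a)\frac{C_a-C'_a}{\sigma^2}\Big]. \tag{5}$$
For Gaussian noise, this is the log-likelihood ratio of $\theta$ against $\theta'$ under any algorithm.

**Lemma 3.** *There is $\zeta>0$ with $J_i+J_o\ge\zeta$ on $B$. If $\mathcal L$ and $\mathcal L'$ are the values of (5) for two data sets $(N,X)$ and $(N',X')$, then for all $\theta'\in B$,*
$$\mathcal L(\theta')-\mathcal L'(\theta')\ge\big(N-N'-b\|X-X'\|\mathbf 1\big)\cdot J(\theta'). \tag{6}$$

*Proof.* The function $A$ depends continuously on the parameters. Its strict signs on $h\le h^\star$ and on $h>h^\dagger$ therefore persist near $\theta$. So $B$ has positive distance from $\theta$, and Pinsker's inequality gives $\zeta$.

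Next,
$$\mathrm{kl}(\lambda_a,\lambda'_a)\ge\min\{\lambda_a,\mu_a\}\log\frac1{\lambda'_a\mu'_a}-\log2 .$$
The coefficients of the centered sums in (5) are thus at most $b(1+J_a)$ in absolute value. On $B$ this is at most $b\,\mathbf 1\cdot J$. Subtracting the two instances of (5) proves (6). ∎

*Proof of Theorem 2.* Apply (6) with an empty second data set, and then Lemma 2. For $\theta'\in B$,
$$\Lambda_t(\theta')\ge\big(t/b-b(1+\|X_t\|)\big)\,\mathbf 1\cdot J(\theta').$$
Also $\beta_t\le\ell+1+2\log r+10\log(t+1)$. Take $T_0=\lceil b_0r\rceil$ with $b_0\ge1$ a sufficiently large constant. For $t\ge T_0$, the event $\mathcal C_t\cap B\neq\emptyset$ then forces $\|X_t\|\ge t/b$. By Azuma's inequality, this has probability at most $be^{-t/b}$.

If $\mathcal C_t$ contains $\theta$ and misses $B$, an epoch starting at $t$ deploys an optimal threshold. Lemma 1 and a union bound give
$$\mathbb P(T_G\ge t+L)\le\delta(t+1)^{-2}+be^{-t/b},\qquad t\ge T_0. \tag{7}$$
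Put $T_1=T_0+L$. Summing (7) gives $\mathbb E(T_G-T_1)^+\le b$, so $\mathbb E\,T_G\le br$.

Almost surely, $\theta\in\mathcal C_t$ for all large $t$. From then on, each update moves the threshold toward $h^\star$ without crossing it. The threshold is therefore eventually constant. ∎

**Remark 1.** Lemma 1 does not use Assumption 2a. Theorem 2 uses it only to obtain $N_a(t)\ge t/b$ outside an event of exponentially small probability. This also follows when each epoch samples each action with conditional probability bounded below, as in the proof of [1, Lemma 1].

If the cost noise is sub-Gaussian only given the history, and may depend on the move, replace $\beta_t$ by $2\beta_t$. The transition and cost factors of $\mathcal M_t$ are then separately supermartingales, and their arithmetic mean dominates $\sqrt{\mathcal M_t}$. Lemma 1 and Theorems 2 and 3 follow as before.

## Appendix III: Safety Guarantees

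*Proof of Theorem 3.* Let $\Omega$ be the event that $\theta\in\mathcal C_t$ for all $t$. By Lemma 1, $\mathbb P(\Omega)\ge1-\delta$. On $\Omega$ we have $\underline h_k\le h^\star\le\overline h_k$ for every $k$. Since $\tilde h_0\ge h^\star$, induction gives
$$\tilde h_k=\min\{\tilde h_{k-1},\overline h_k\}\ge h^\star.\qquad∎$$

*Proof of Proposition 1.* We use $D$ from Appendix I. Let $\lambda_i=0.55$. Under any policy, four consecutive downward moves have probability at least $0.45^4$, so
$$V^*(4)\ge50000\,(0.405)^4>1345.$$
Choosing $o$ at state $5$ shows that $V^*(6)\le V^*(5)\le0.9\,V^*(4)$. Hence $D(5)>134$ and $A(5)>0.315\cdot134-25>0$.

Now let $\lambda_i=1$. Two intensive periods give $V^*(1)\le47.5+0.81\,V^*(3)$, so $D(2)\le47.5$. By (1),
$$A(5)+25\le0.9^3\cdot0.72\cdot47.5<25 .$$
By continuity, $A(5)<0$ also holds at nearby parameters. ∎

## Appendix IV: Performance Guarantees

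Since $\mathrm{Reg}\le bT_G$, every event $\mathcal A$ satisfies
$$\mathbb E[\mathrm{Reg}\,\mathbb 1_{\mathcal A}]\le br\,\mathbb P(\mathcal A)+b$$
under Algorithm 1. Events of probability $O(1/r)$, including $\Omega^c$, thus contribute at most $b$ to its expected regret. If there are no stages, then $\mathrm{Reg}=0$ on $\Omega$, and Theorems 4 and 5 follow. We assume from now on that there is a stage.

### A. Samples per Unit of Regret

Let $F(s)=\nu(\{s,\dots,H\})$. Define $\omega(0)=0$, $d_{H+1}=0$ and
$$\mu_i\,\omega(s)=F(s)+\lambda_i\,\omega(s-1),\qquad \mu_o\,d_s=1+\lambda_o\,d_{s+1}. \tag{8}$$
Over a patient's lifetime, the moves $s\to s-1$ outnumber the moves $s-1\to s$ by one if the initial health is at least $s$, and by zero otherwise. So $\omega(s)>0$ is the expected time spent at $s$ under any $\pi_m$ with $m\ge s$.

The number $d_s$ is the expected time to descend from $s$ to $s-1$ under ordinary monitoring. It equals $\mu_o^{-1}\sum_{j=0}^{H-s}(\lambda_o/\mu_o)^j$ and is strictly decreasing in $s$. Time above $m$ consists of an initial descent and of excursions started from $m$. Therefore
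$$I_m=\sum_{s\le m}\omega(s),\quad R_m=\sum_{s\le m}\omega(s)g(s),\quad O_m=\lambda_i\omega(m)d_{m+1}+\sum_{s>m}F(s)d_s. \tag{9}$$

**Lemma 4.** *For $h^\dagger<m<H$, both coordinates of $v_m-v_{m+1}$ are strictly positive.*

*Proof.* The sequence $g(s)$ is nondecreasing, and $g(1)=0$ because $h^\star\ge1$. Its weighted average $R_m/I_m$ is thus strictly less than $g(m+1)$. Hence $R_{m+1}/I_{m+1}>R_m/I_m$, which is the claim for the first coordinate.

For the second, put $q=\max\{1,\omega(m+1)/\omega(m)\}$. Since $d_{m+2}<d_{m+1}$, (9) gives $O_{m+1}<qO_m$. It suffices to prove $R_{m+1}\ge qR_m$, which is clear if $q=1$.

Suppose $q>1$. By (8),
$$\mu_i\big(\omega(s+1)-\omega(s)\big)=\lambda_i\big(\omega(s)-\omega(s-1)\big)-\nu(s).$$
So $\omega(m+1)>\omega(m)$ implies that $\omega$ is increasing on $\{0,\dots,m+1\}$. The ratio
$$\frac{\omega(s+1)}{\omega(s)}=\frac{\lambda_i+F(s+1)/\omega(s)}{\mu_i}$$
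is then nonincreasing on $1\le s\le m$, and so it is at least $q$ there. Consequently,
$$R_{m+1}\ge\sum_{s=1}^m\omega(s+1)g(s+1)\ge qR_m.\qquad∎$$

The next lemma extends this comparison to arbitrary decisions. Each intensive period above the threshold loses samples of both actions, relative to the regret incurred.

**Lemma 5.** *For each stage $m$ there are a vector $\rho_m$ and matrices $\Xi_m,\Psi_m$ with the following property. Under any algorithm, consider an interval $(t_-,t_+]$ in which $o$ is never used at a state $\le m$. Let $w$ be its regret, and let $k$ be the number of its steps that use $i$ above $m$. Then*
$$\big\|n_{t_+}-n_{t_-}-w\rho_m-\Xi_m(X_{t_+}-X_{t_-})\big\|\le b(1+k), \tag{10}$$
$$N(t_+)-N(t_-)=wv_m+\Psi_m(X_{t_+}-X_{t_-})-\eta, \tag{11}$$
*where $k/b-b\le\eta_a\le b(1+k)$ for both actions.*

*Proof.* For a function $f(s,a)$, let $\bar f$ be its expected lifetime total under $\pi_m$, starting from $\nu$. Put $\tilde f=f-(\bar f/R_m)g$. Let $\phi(h)$ be the expected total of $\tilde f$ under $\pi_m$, starting from $h$. Then $\phi(0)=0$ and $\nu\phi=0$.

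The function $\psi(s,a)=\tilde f(s,a)+(P_a\phi-\phi)(s)$ vanishes when $a=\pi_m(s)$. By (4), with sums over the interval,
$$\sum f(h_t,a_t)=\frac{\bar f}{R_m}w+\sum\psi(h_t,a_t)+\alpha_\phi\cdot(X_{t_+}-X_{t_-})-(\Phi_{t_+}-\Phi_{t_-}).$$
Taking $f$ to be the indicator of a pair proves (10) for the state-action coordinates. For the remaining coordinate, apply (4) with $\phi=1$ on $\{1,\dots,H\}$. This expresses $n_t(\mathrm{enr})$ as a linear function of the other counts and $X_t$, with error at most $M$.

For (11), take $f$ to be the indicator of an action. It remains to show that $\psi(s,i)<0$ for every $s>m$.

If $f=\mathbb 1\{a=i\}$, then $\phi$ is constant on $\{m,\dots,H\}$. Thus $\psi(s,i)=1-v_{m,i}\,g(s)$, which is negative because $R_m/I_m<g(s)$.

If $f=\mathbb 1\{a=o\}$, then $\phi(s)-\phi(s-1)=d_s$ for $s>m$. Thus
$$\psi(s,i)=\lambda_id_{s+1}-\mu_id_s-v_{m,o}\,g(s).$$
By (8), (9) and Lemma 4,
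$$\omega(s)(\lambda_id_{s+1}-\mu_id_s)=O_s-O_{s-1}<v_{s-1,o}(R_s-R_{s-1})\le v_{m,o}\,\omega(s)g(s).$$
Hence $\psi(s,i)<0$ in this case too. ∎

A *schedule* $w$ assigns a number $w_m\ge0$ to each stage. Write $y_m(w)=\sum_{j\ge m}w_jv_j$. For two schedules $w,w'$, put $\Delta_m=\sum_{j\ge m}(w'_j-w_j)$. Summation by parts gives
$$y_m(w)-y_m(w')=-\Delta_mv_m+\sum_{j>m}\Delta_j(v_{j-1}-v_j). \tag{12}$$

**Lemma 6.** *Let $E\ge0$ and let $m_0$ be a stage. Suppose that for each stage $m\ge m_0$ with $w_m>0$, some coordinate of $y_m(w)-y_m(w')$ is at most $E$. Then $\Delta_m\ge-bE$ for all $m\ge m_0$.*

*Proof.* Use downward induction from $\Delta_{h_{\rm high}+1}=0$. If $w_m=0$, then $\Delta_m\ge\Delta_{m+1}$. Otherwise, read (12) in the given coordinate $a$. By Lemma 4 and the induction hypothesis, the sum over $j>m$ is at least $-bE$. So $-\Delta_mv_{m,a}\le bE$, and $v_{m,a}>0$ because $m<H$. ∎

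### B. Proof of Theorem 4

The function of $u$ in (2) is finite, concave and upper semicontinuous. It tends to infinity by Lemma 3. The minimum therefore exists, and $\Gamma_m(y_m(u))\ge1$ for the resulting schedule $u$, with equality when $u_m>0$.

*Part a).* Work on $\Omega$, where the deployed thresholds are nonincreasing and at least $h^\star$. Let $t_m$ be the number of steps among the first $T_1$ with deployed threshold at least $m$. Policy $\pi_m$ is used throughout $(t_{m+1},t_m]$. Let $w_m$ be the regret of that interval, so that $\mathrm{Reg}(T_1)=\sum_mw_m$.

Put $\beta=\beta_{T_1}\le\ell+b\log r$. If $t_m>t_{m+1}$, the epoch containing step $t_m$ has $m=\tilde h_k\le\overline h_k$. Hence
$$\mathcal L_t(\theta')<\beta\quad\text{for some }\theta'\in B_m\text{ and some }t\in[t_m-L,t_m). \tag{13}$$

Let $Z=1+\max_{t\le T_1}\|X_t\|$. Summing (11) with $k=0$ gives $\|N(t_m)-y_m(w)\|\le bZ$. If $w_m>0$, then (6) and (13) yield
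$$\big(y_m(w)-bZ\mathbf 1\big)\cdot J(\theta')<\beta\le y_m(\beta u)\cdot J(\theta').$$
Some coordinate of $y_m(w)-y_m(\beta u)$ is therefore at most $bZ$. Lemma 6 gives $\mathrm{Reg}(T_1)\le\kappa\beta+bZ$.

Doob's inequality gives $\mathbb EZ\le b\sqrt r$. The event $\Omega^c$ and the steps after $T_1$ add at most $b$ to the expectation. This proves part a).

*Part b).* Take a $\delta$-safe algorithm with finite expected regret. For each stage $m$, define the stopping time
$$\tau_m=\inf\{t\ge0:a_{t+1}=o,\ h_{t+1}\le m\},$$
and put $\tau_{h_{\rm high}+1}=0$. Then $\tau_{m+1}\le\tau_m$.

Applying (11) to $(0,\tau_m\wedge t]$ and taking expectations gives $\mathbb E(\tau_m\wedge t)\le b\,\mathbb E\,\mathrm{Reg}+b$. So $\mathbb E\tau_m<\infty$, and optional stopping applies to $X$ at $\tau_m$. Let $w'_m$ be the expected regret of $(\tau_{m+1},\tau_m]$. Summing (11) over these intervals gives
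$$\mathbb EN(\tau_m)\le y_m(w')+b\mathbf 1.$$

For $\theta'\in B_m$, safety, Jensen's inequality and (5) give
$$\delta\ge\mathbb P_{\theta'}(\tau_m<\infty)=\mathbb E_\theta\, e^{-\mathcal L_{\tau_m}(\theta')}\ge e^{-\mathbb EN(\tau_m)\cdot J(\theta')}.$$
Thus $\Gamma_m(\mathbb EN(\tau_m))\ge\ell$.

If $u_m>0$, then $\Gamma_m(y_m(\ell u))=\ell$. Since $J_i+J_o\ge\zeta$ on $B_m$, the vector $y_m(\ell u)$ cannot strictly exceed $\mathbb EN(\tau_m)$ in both coordinates. Lemma 6, applied to $\ell u$ and $w'$, now gives $\sum_mw'_m\ge\kappa\ell-b$. ∎

### C. Proof of Theorem 5

We show that a competitor with smaller regret must have nearly the same counts as Algorithm 1. Under a suitable coupling, the fluctuations of the two runs then nearly cancel. By Theorem 4a, we may assume that $r$ is large. Put $T=\lceil r^2\rceil\ge T_1$.

*Step 1: the coupling.* For each pair $(s,a)$, draw an i.i.d. stack of moves and costs. Draw one more stack of initial health states. In both runs, the $j$th use of a pair, or the $j$th enrollment, reads the $j$th entry of its stack. Each run has the correct law.

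Mark the competitor's quantities by primes. Let $t_m$ refer to Algorithm 1 and $\tau_m$ to the competitor, as in Section B. There is a single random function $X(\cdot)$, formed from centered partial sums of the stacks, such that $X_t=X(n_t)$ and $X'_t=X(n'_t)$.

*Step 2: a good event.* With probability at least $1-b/r^2$, the following all hold.

(i) The event $\Omega$ occurs and $T_G\le T_1$.

(ii) $\|X(n)-X(n')\|\le b\sqrt{\|n-n'\|\log r}$ for all count vectors with entries at most $T+M$.

(iii) For every stage with $\tau_m\le T$, we have $\mathcal L'_{\tau_m}(\theta')\ge\ell-14\log r$ for all $\theta'\in B_m$.

Property (i) follows from Lemma 1 and (7). Property (ii) follows from the sub-Gaussian tail bound and a union bound over the $O(T^2)$ windows of each stack.

For (iii), note that (ii) gives $|S'_a-C_aN'_a|\le T$ up to time $T$. Divide the possible data at $\tau_m$ into cells according to the six integers
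$$N'_a,\qquad N_a'^{+},\qquad \lfloor S'_a-C_aN'_a\rfloor,\qquad a\in\{i,o\}.$$
There are at most $br^{12}$ cells. Within a cell, (5) varies by at most $2C_c/\sigma^2$ for every $\theta'$.

Suppose a cell contains a point violating (iii) for some $\theta'\in B_m$. Changing measure to this $\theta'$ bounds the probability of stopping in that cell by
$$b\,e^{\ell}r^{-14}\,\mathbb P_{\theta'}(\tau_m<\infty)\le br^{-14}.$$
A union bound over cells and stages proves the claim.

From now on assume (i)–(iii). Assume also that $\mathrm{Reg}'\le\mathrm{Reg}$, since otherwise there is nothing to prove. Then $\mathrm{Reg}'\le br$. If some $\tau_m$ exceeded $T$, then (11) on $(0,T]$ and (ii) would give $T\le br+br\sqrt{\log r}$, which is false for large $r$. So every $\tau_m\le T$.

*Step 3: comparing the schedules.* Let $m_0$ be the lowest stage that Algorithm 1 deploys. It exists because the first epoch deploys $h_{\rm high}$. By (i), $\mathrm{Reg}=\mathrm{Reg}(t_{m_0})$.

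Let $w'_j$ now be the competitor's realized regret on $(\tau_{j+1},\tau_j]$, and let $k_j$ count its uses of $i$ above $j$ in that interval. Then
$$\Delta_j=\mathrm{Reg}'(\tau_j)-\mathrm{Reg}(t_j),\qquad \Delta_{m_0}\le0.$$
Set
$$E=\log r+\max_{m_0\le j\le h_{\rm high}+1}\|X_{t_j}-X'_{\tau_j}\|.$$

Fix a deployed stage $m$, and take $t$ and $\theta'$ from (13). By (ii), $\|X_t-X_{t_m}\|\le b\sqrt{\log r}$. Hence (13), (iii) and (6) give
$$b\log r\ge\mathcal L_t(\theta')-\mathcal L'_{\tau_m}(\theta')\ge\big(N(t_m)-N'(\tau_m)-bE\mathbf 1\big)\cdot J(\theta').$$
Since $J_i+J_o\ge\zeta$, some action $a$ satisfies $N_a(t_m)-N'_a(\tau_m)\le bE$.

Sum (11) over the stages $j\ge m$ in each run and subtract. The matrices $\Psi_j$ are the same in both runs, so the noise terms differ by at most $bE$. Using (12), we obtain, for that action,
$$-\Delta_mv_{m,a}+\sum_{j>m}\Delta_j(v_{j-1,a}-v_{j,a})+\frac1b\sum_{j\ge m}k_j\le bE. \tag{14}$$
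In particular, Lemma 6 applies and gives
$$\Delta_j\ge-bE\qquad\text{for all }j\ge m_0. \tag{15}$$

*Step 4: bounding $E$.* Take $m=m_0$ in (14). The first term is nonnegative, and every other term is at least $-bE$ by (15). Each term is therefore at most $bE$. All the coefficients are strictly positive by Lemma 4, so
$$|\Delta_j|+k_j\le bE\qquad\text{for all stages }j\ge m_0 .$$
It follows that $|w_j-w'_j|\le bE$. Summing (10) in each run and subtracting gives
$$\|n_{t_j}-n'_{\tau_j}\|\le bE,\qquad m_0\le j\le h_{\rm high}+1 .$$
By (ii) and the definition of $E$,
$$E\le\log r+b\sqrt{E\log r}.$$
Hence $E\le b\log r$, and (15) yields
$$\mathrm{Reg}=\mathrm{Reg}'(\tau_{m_0})-\Delta_{m_0}\le\mathrm{Reg}'+b\log r .$$

This is the coupling statement. The exceptional event adds at most $b$ to $\mathbb E\,\mathrm{Reg}$. No constant depends on the competitor, so taking expectations and then the infimum completes the proof. ∎

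### D. Proof of Theorem 6

We embed the testing problem of [16] in the RPM model and use the standard mutual-information argument from universal coding.

*The class.* Fix $0<\lambda_o<\lambda_i<1$ and $C_o=0$, and let $\theta_x$ have $C_i=x\in[0,C_c]$. The quantity $A(2)$ is continuous in $x$. It is positive at $x=0$, where $V^*$ is strictly decreasing, and negative at $x=C_c$. At each of its zeros, (1) gives $A(1)>0>A(3)$.

Just to the left of the first zero there is therefore a point $x_0$ with $h^\star=2$. Just to the right of the last zero there is a nondegenerate compact interval $\mathcal I$ on which $h^\star=h^\dagger=1$. Let $\Theta=\{\theta_x:x\in\mathcal I\cup\{x_0\}\}$.

For $x\in\mathcal I$, the only stage is $2$, and
$$\kappa(x)=\frac1{v_{2,i}\,J_x},\qquad J_x=\frac{(x-x_0)^2}{2\sigma^2}.$$
These quantities are bounded above and away from zero on $\mathcal I$. The constants in Lemma 5 are also uniform on $\mathcal I$, by continuity.

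*A tailored algorithm.* Given $x\in\mathcal I$, use $\pi_2$ until the log-likelihood ratio of $\theta_x$ against $\theta_{x_0}$ reaches $\ell$, and use $\pi_1$ afterwards. This is $\delta$-safe by Ville's inequality.

Lorden's inequality [17] bounds the expected overshoot of a random walk with i.i.d. increments $\xi$ of positive mean by $\mathbb E[(\xi^+)^2]/\mathbb E\xi$. With Wald's identity, it gives $J_x\,\mathbb E_xN_i\le\ell+b$ at the switching time. By (11) with $k=0$,
$$\mathrm{Reg}^\star(\theta_x,\delta)\le\kappa(x)\ell+b. \tag{16}$$

*An arbitrary algorithm.* Take a $\delta$-safe algorithm. We may assume that its expected regret is finite for all $x\in\mathcal I$. Then $\tau=\tau_2$ has finite mean under each such $\theta_x$, as in Section B.

Let $n=\lfloor\ell/(4\max_{\mathcal I}J_x)\rfloor$. The event $\{\tau<\infty,\ N_i(\tau)\le n\}$ is determined by the first $n$ intensive cost samples and by randomness whose law does not depend on $x$. Under $\theta_{x_0}$, it has probability at most $\delta$, and the likelihood ratio of those samples has second moment $e^{2nJ_x}\le\delta^{-1/2}$. By the Cauchy–Schwarz inequality, its probability under $\theta_x$ is at most $\delta^{1/4}$.

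Estimate $x$ by the mean of those samples when $N_i(\tau)>n$, and by a fixed point of $\mathcal I$ otherwise. This estimator uses only the history up to $\tau$. For small $\delta$, its mean squared error is at most $\sigma^2/n+b\delta^{1/4}\le b/\ell$.

Now draw $x$ uniformly from $\mathcal I$. Since Gaussian laws maximize entropy for a given variance, the mutual information $\mathsf I$ between $x$ and the stopped history is at least $\frac12\log\ell-b$. Let $\mathsf P_x$ be the law of that history and let $\bar{\mathsf P}$ be its average over $x$. Then
$$\frac1{|\mathcal I|}\int_{\mathcal I}J_x\,\mathbb E_xN_i(\tau)\,dx=\frac1{|\mathcal I|}\int_{\mathcal I}\mathrm{KL}(\mathsf P_x\|\mathsf P_{x_0})\,dx=\mathsf I+\mathrm{KL}(\bar{\mathsf P}\|\mathsf P_{x_0}).$$
The last divergence is at least $\ell$, because $\{\tau<\infty\}$ has probability $1$ under $\bar{\mathsf P}$ and at most $\delta$ under $\mathsf P_{x_0}$.

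Some $x\in\mathcal I$ therefore has $J_x\,\mathbb E_xN_i(\tau)\ge\ell+\frac12\log\ell-b$. By (11),
$$\mathbb E_x\,\mathrm{Reg}\ge\kappa(x)\big(\ell+\tfrac12\log\ell\big)-b .$$
Comparing with (16) proves the theorem. ∎
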